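# The Complexity of Newsboy Oligopoly with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to compute a pure Bayesian–Nash equilibrium among privately informed newsboys. Firms have finitely many types, and demand is a finite mixture of markets with uniform industry demand and linear shares. Types, shares and market size may be arbitrarily dependent. The answer turns on how long customers search. If an unserved customer tries at most one other firm, an exact equilibrium for any number of firms is obtained from one simple stochastic game and one linear program. Conversely, every simple stochastic game can be embedded in a duopoly of identical firms. If customers search until they find stock, the problem is PPAD-complete for every fixed number $n\ge3$ of firms, even at inverse-polynomial accuracy. This holds with independent, identically distributed costs, when the only departure from equal shares is that one randomly drawn firm is slightly less attractive than the others. The hard instances have many types and multimodal demand.

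*Keywords:* inventory competition, private information, demand substitution, stochastic games, PPAD

## 1. Introduction

A newsboy who is alone in his market reads his order off one quantile of the demand distribution. Once unserved customers move to a rival, the distribution he faces depends on the rival's stock, and the quantiles must be found jointly. If costs are also private, there is one unknown quantity for every type of every firm.

Körpeoğlu, Şen and Güler (2008), hereafter KŞG, showed that this system can sometimes be unwound. With two firms, two cost types each and a deterministic split of industry demand, the equilibrium quantities are found one equation at a time. They name oligopoly, and general dependence among demands and costs, as the next models to study. We ask whether those models can still be solved, by a recursion or by any other efficient method.

We work with finitely many types and with finite mixtures of uniform, linearly split demands. We compare two standard descriptions of a customer who meets a stock-out. Under a *single attempt* she tries at most one other firm. Under *persistent search* she continues until she finds stock. With two firms the second is a special case of the first. With three firms they separate.

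1. Under a single attempt, with any number of firms and any dependence, an exact equilibrium can be recovered from the values of one two-person zero-sum game, a simple stochastic game (Theorem 1).
2. Zero-sum games cannot be avoided. If a fair coin decides which of two identical firms gets a slightly smaller share, the duopoly can encode any simple stochastic game (Theorem 2).
3. Under persistent search with any fixed $n\ge3$, the same perturbation of equal shares makes the problem PPAD-complete (Theorem 3). Three identical newsboys with independent costs are then as hard to solve as an arbitrary bimatrix game.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the positive results, Section 5 treats identical firms, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

Parlar (1988) and Lippman and McCardle (1997) founded the competitive newsboy model. Netessine and Rudi (2003) study the single-attempt rule for $n$ firms and obtain uniqueness by a contraction argument. The contraction modulus can approach one as substitution becomes complete, so that argument gives no polynomial bound for the perfect substitutes of KŞG. Mahajan and van Ryzin (2001) let arriving customers choose among the firms still in stock. Persistent search is a fluid version of their process with logit choice.

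Private costs enter with KŞG, published as Güler et al. (2018). Jiang et al. (2011) treat asymmetric demand information under a regret criterion. The recursion of KŞG has the same source as the dominance solvability of serial cost sharing (Moulin and Shenker 1992), whose Bayesian version is studied by Kolpin and Wilbur (2005). We record it in Proposition 1 as a benchmark and claim no novelty for it.

Simple stochastic games are due to Condon (1992). Etessami et al. (2020) reduce them to finding an equilibrium of a general, succinctly described supermodular game. Theorems 1 and 2 give reductions in both directions for a specific market. Reversing the sign of rivals' orders is a device of Lippman and McCardle (1997). Discounting and then rounding follows Condon (1992) and Etessami and Yannakakis (2010).

PPAD-hardness is known for general two-player Bayesian games (Rubinstein 2018), auctions with subjective priors (Filos-Ratsikas et al. 2021), public goods on directed networks (Papadimitriou and Peng 2021), and network Cournot competition (Hajiaghayi and Mahdavi 2026). From the first two we borrow the ideas of using types as circuit nodes and blocks of density as gadgets. Those four reductions place the circuit in payoff tables, subjective beliefs or a network. Our firms are identical and share one market, so the circuit must be carried by one cost distribution and one demand density. We know of no earlier classification of this kind for inventory competition.

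## 3. A Model of Newsboy Oligopoly

There are $n\ge2$ risk-neutral firms. Each earns 1 per unit sold and nothing on leftovers.

### 3.1. Industry and Firm Demands

A market has a finite list $\Omega$ of states. State $\omega$ has probability $p_\omega>0$. It specifies positive shares $s_1,\dots,s_n$ summing to one and an interval $[l,u]$ with $0\le l<u$. We suppress their dependence on $\omega$, and write $\bar u$ for the largest $u$.

Given $\omega$, industry demand $D$ is uniform on $[l,u]$, with survival function $\overline G_\omega$. Firm $i$'s initial demand is $s_iD$. Such mixtures can approximate, in distribution, any nonnegative vector of firm demands.

Fix the rivals' orders $Q_j$. Firm $i$'s *threshold* $T(q)$ is the level of industry demand at which it sells its $q$-th unit.

**Single attempt.** A fraction $a_{ji}\ge0$ of firm $j$'s unmet initial demand goes to firm $i$, where $a_{jj}=0$ and $\sum_i a_{ji}\le1$. The threshold is the unique solution of
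$$s_iT+\sum_j a_{ji}(s_jT-Q_j)^+=q. \tag{1}$$

**Persistent search.** Demand flows to the firms that still have stock, in proportion to their shares. When firm $i$ has sold $q$, rival $j$ has sold $\min\{Q_j,s_jq/s_i\}$. Hence
$$T=q+\sum_{j\ne i}\min\{Q_j,\;s_jq/s_i\}. \tag{2}$$

For $n=2$ and $a_{12}=a_{21}=1$, both formulas give the rule of KŞG.

### 3.2. Cost and Information Structures

The state also assigns a type to each firm, and a firm observes only its own type. Every type occurs in some state. Type $t$ has unit cost $c_t\in(0,1)$ and beliefs $p(\omega\mid t)$ given by Bayes' rule. Two types may have the same cost, so private demand signals are included. All data are rational and listed explicitly in binary, and $\ell$ denotes the input length.

### 3.3. Actions, Strategies and Payoffs

A profile $Q=(Q_t)$ assigns a nonnegative order to every type of every firm. The interim payoff of type $t$ is
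$$\Pi_t(Q)=\sum_\omega p(\omega\mid t)\int_0^{Q_t}\overline G_\omega(T(q))\,dq-c_tQ_t .$$
Write $T_{t\omega}(Q)$ for the threshold at $q=Q_t$. The marginal revenue of type $t$ is
$$M_t(Q)=\sum_\omega p(\omega\mid t)\,\overline G_\omega(T_{t\omega}(Q)).$$
The *residual* of $Q$ is $\max_t|M_t(Q)-c_t|$. Formulas (1) and (2) define it for every real vector $Q$.

A profile is an $\varepsilon$-*equilibrium* if no type can gain more than $\varepsilon$ by changing its order. An *equilibrium* is a 0-equilibrium. Strategies are pure throughout.

## 4. Equilibrium Order Quantities

### 4.1. Equilibrium Existence

**Lemma 1.** *Under either rule, a real vector with residual below $\min_t\min\{c_t,1-c_t\}$ has all its coordinates in $(0,\bar u)$. The equilibria are exactly the vectors with residual zero, and one exists. Under persistent search, finding one is in PPAD.*

### 4.2. Preliminary Observations on the Equilibrium

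Two cases of persistent search are easy.

**Proposition 1.** *Under persistent search, an exact equilibrium can be computed in polynomial time if (i) the shares are the same in all states, or (ii) the total number of types is bounded by a constant.*

Under a single attempt, a very accurate solution can be made exact.

**Lemma 2.** *There is a polynomial $P$ such that, under a single attempt, any rational vector with residual at most $2^{-P(\ell)}$ can be converted to an exact equilibrium by solving one linear program of polynomial size.*

### 4.3. Structure of the Equilibrium under a Single Attempt

A *simple stochastic game* (SSG) is a directed graph with $N$ vertices, two of which are sinks with values 0 and 1. Every other vertex has two successors and belongs to Max, Min or chance. We consider *stopping* games, in which a sink is reached almost surely under all strategies.

The value vector $\mathrm{val}$ is the unique vector that equals the maximum, minimum or average of its successors' values at the three kinds of vertex (Condon 1992). By Cramer's rule, its entries have denominators at most $4^N$. They can therefore be recovered in polynomial time from approximations with error below $2^{-4N-1}$. Rational probabilities and larger out-degrees can be simulated at polynomial cost (Zwick and Paterson 1996).

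Call a formula in variables $y_e$ *admissible* if it is built from constants and terms $\pm y_e+b$ by minima, maxima and convex combinations, all numbers being rational.

**Lemma 3.** *Let every coordinate of $\Phi$ be an admissible formula, and let $\lambda\in(0,1)$ be rational. Then $y=\lambda\Phi(y)$ has a unique solution. It can be read from the values of a stopping SSG constructed in polynomial time.*

The equilibrium conditions can be put in this form. After each firm's quantities are suitably rescaled, a unit cut by all rivals sends at most one unit of demand to any firm. This allows the spillover rates to be read as transition probabilities.

**Theorem 1.** *Under a single attempt, for any number of firms and any market of Section 3, an exact equilibrium can be computed in polynomial time from the values of one stopping SSG. That game is itself constructed in polynomial time.*

### 4.4. A Corollary

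OpenAI (2026) gives a deterministic algorithm that finds the vertices of nonnegative value in a turn-based stochastic mean-payoff game, with integer rewards and rational probabilities in binary. It uses $2^{O((\log \ell)^2)}$ bit operations on inputs of length $\ell$. Making the sinks absorbing and shifting their rewards turns it into a threshold test for SSG values, and bisection then finds those values.

**Corollary 1.** *Under a single attempt, that algorithm yields an exact equilibrium in time $2^{O((\log\ell)^2)}$. Any polynomial algorithm for SSGs yields one in polynomial time.*

The preprint arXiv:2612.28612 reports polynomial-time approximation of the values of concurrent stochastic games, a class that contains SSGs. Granting that result at accuracy $2^{-O(N)}$, the polynomial bound applies. We have not verified either preprint, and none of our theorems depends on them.

## 5. A Special Case: Identical Firms and One Random Share

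### 5.1. The Market

Fix a rational $\rho\in(0,1)$, which may be arbitrarily close to 1. In a *$\rho$-market*, one firm is drawn uniformly at random to be *weak*. Shares are proportional to $\rho$ for that firm and to 1 for the others. Search is persistent. Costs are independent and identically distributed on a finite set, and a firm observes only its own cost. Industry demand has a piecewise constant density, with survival function $\overline G$. Costs, demand and the draw are mutually independent.

We treat $n$ and $\rho$ as constants and use the same type labels for all firms. At $\rho=1$, Proposition 1 would solve the market.

By (2), the threshold of a firm that orders $q$ is
$$q+\sum_{j\ne i}\min\{Q_j,\sigma_jq\}. \tag{3}$$
If the firm is weak, every $\sigma_j$ equals $1/\rho$. Otherwise one $\sigma_j$ equals $\rho$ and the rest equal 1. Expression (3) is Lipschitz in the maximum norm with constant
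$$\kappa=1+(n-1)/\rho .$$

### 5.2. Separating the Thresholds

Give each of $m$ types a *nominal order* $L_t$. A *form* is a linear function $L_t+X_1+\dots+X_{n-1}$ of these orders, where each $X_j$ is $\rho L_t$, $L_t/\rho$, or some $L_{t'}$ (possibly with $t'=t$). Forms are equal when they have the same coefficients.

**Lemma 4.** *Assign to each type an interval $J_t$ from a fixed finite list of nonempty open subintervals of $(0,\infty)$. In polynomial time one can find $B>0$ and integers $L_t\in BJ_t$, polynomially bounded in $m$ and larger than $5\kappa$, at which distinct forms differ by more than $5\kappa$.*

The *zone* of a form $f$ is $[f(L)-2\kappa,\,f(L)+2\kappa]$. Zones are disjoint. At the nominal orders, each threshold is the value of exactly one form.

Suppose every order is within 2 of its nominal value. Then each threshold stays in the zone of its form. Moreover, a minimum in (3) whose nominal arguments differ is still attained by the same argument. By placing demand only in chosen zones, we therefore choose which rival types each type responds to.

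### 5.3. Two Firms

**Theorem 2.** *Fix a rational $\rho\in(0,1)$. From a stopping SSG with $N$ vertices one can construct, in polynomial time, a two-firm $\rho$-market with equiprobable types and a unique equilibrium. For every vertex $v$, a designated type orders a known integer plus a number $x_v$ with $|x_v-\mathrm{val}(v)|<2^{-4N-1}$.*

Together with Theorem 1, this makes single-attempt markets and SSGs polynomial-time equivalent. In particular, any extension of the KŞG recursion to random shares must contain a method for solving every SSG.

### 5.4. Three or More Firms

Under persistent search, a unit cut by every rival sends $n-1$ units to the last firm in stock. When shares are random, each firm can be the last. For $n\ge3$, small changes in orders can therefore be amplified and fed back.

**Theorem 3.** *Fix $n\ge3$ and a rational $\rho\in(0,1)$. Computing an equilibrium of an $n$-firm $\rho$-market is PPAD-complete. So is computing an $\varepsilon$-equilibrium, with demand supported in $[0,1]$ and $1/\varepsilon$ given in unary.*

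The theorem covers all equilibria, symmetric or not. It also holds with a density that is positive throughout $[0,1]$, because mixing in the uniform distribution with weight $\varepsilon/4$ changes every payoff by at most $\varepsilon/4$.

## 6. Concluding Remarks

Theorem 3 combines four features: private costs, random shares, a third firm and persistent search. Without either of the first two, Proposition 1 solves the market. With only two firms, or with a single attempt, Theorem 1 reduces it to a zero-sum game. The choice between the two substitution rules, which a duopoly hides, thus determines what kind of computational problem the oligopoly is.

Our hard instances use densities with many modes, and we do not know whether hardness persists for log-concave demand. Theorem 1 gives exact equilibria for the mixtures of Section 3. It does not cover general multivariate densities or a continuum of types.

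## Appendix A

### A.1. Proof of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Under both rules $T_{t\omega}\le Q_t/s_i$, so $Q_t\le0$ implies $M_t=1$. If $Q\ge0$ then $T_{t\omega}\ge Q_t$, so $Q_t\ge\bar u$ implies $M_t=0$. This proves the first claim.

The payoff $\Pi_t$ is concave in $Q_t$, with continuous derivative $M_t-c_t$, which is positive at zero. Hence the equilibria are the zeros of $M-c$. They are also the fixed points of the map that projects each coordinate of $Q+M(Q)-c$ onto $[0,\bar u]$. Brouwer's theorem gives existence.

Under (2), this map is a polynomial-size circuit of additions, rational scalings, minima and maxima. Finding an exact fixed point of such a self-map of a box is in PPAD (Etessami and Yannakakis 2010). □

**Proof of Proposition 1.** (i) Start at $z=0$ with all types active, and let each active type of firm $i$ order $s_iz$. Raise $z$ until some active type has $M_t=c_t$, freeze that type's order, and repeat. Every type is eventually frozen, since $M_t$ is continuous, starts at 1 and vanishes for large $z$.

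By (2), later increases in $z$ do not change a frozen type's thresholds. The final profile therefore has residual zero. At each stage $M_t$ is piecewise linear in $z$, with at most $2|\Omega|$ breakpoints. Each freezing level either repeats the previous one or solves a linear equation with nonzero slope. The levels thus solve a nonsingular triangular system with coefficients of polynomial length, and have polynomial length themselves.

(ii) The map $M$ is affine on each cell of an arrangement of $O(|\Omega|)$ hyperplanes in fixed dimension. Enumerate the cells and solve a linear program in each. □

### A.2. Proof of Lemmas 2–4

**Proof of Lemma 2.** For each pair $(t,\omega)$, record the set $S=\{j\ne i:s_jT_{t\omega}>Q_j\}$ at the given vector. Record also whether $T_{t\omega}$ lies below, inside or above $[l,u]$. Put
$$T^S=\frac{Q_t+\sum_{j\in S}a_{ji}Q_j}{s_i+\sum_{j\in S}a_{ji}s_j}.$$
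Require $s_jT^S\ge Q_j$ for $j\in S$ and the reverse weak inequality for the other rivals. Require also that $T^S$ keep, weakly, its recorded position.

These conditions define a polyhedron containing the given vector. On it $T_{t\omega}=T^S$, so $M$ is affine. Minimizing the residual over it is a linear program whose size is polynomial in $\ell$, whatever the given vector. For a suitable polynomial $P$, its optimal value is either zero or larger than $2^{-P(\ell)}$. By hypothesis it is zero. □

**Proof of Lemma 3.** The map $\Phi$ is nonexpansive in the maximum norm, so $\lambda\Phi$ has a unique fixed point $y$.

Write out the formulas $\lambda\Phi_e$ and $-\lambda\Phi_e$, moving the factor and the sign to the leaves. A sign change exchanges minima and maxima. Make each internal node a Min, Max or chance vertex. A constant leaf ends the game with that payoff. A leaf $\lambda(\pm y_e+b)$ moves to the root of $\pm\lambda\Phi_e$ with probability $\lambda$, and otherwise ends the game with payoff $\lambda b/(1-\lambda)$.

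This game is stopping, and evaluating every node at $y$ solves its value equations. Finally, map the terminal payoffs into $[0,1]$ by an increasing affine function, and replace each by a lottery over the two sinks. □

**Proof of Lemma 4.** There are at most $m(m+2)^{n-1}$ forms. Take $B$ polynomially large, so that each $BJ_t$ contains more integers than there are pairs of forms. Choose the $L_t$ one at a time. A pair of distinct forms excludes at most one value of the last variable in which they differ, so all equalities can be avoided.

Distinct forms now differ by at least $1/b$, where $b$ is a common denominator of $\rho$ and $1/\rho$. Multiply $L$ and $B$ by a fixed integer larger than $5\kappa b$. □

### A.3. Proof of Theorem 1

Choose $\varepsilon_0>0$ of polynomial length, smaller than the bounds in Lemmas 1 and 2.

*Step 1: scaling weights.* Replace every $a_{ji}$ by $(1-\zeta)a_{ji}$. When all orders lie in $[0,\bar u]$, this changes the left side of (1) by at most $\zeta T\le\zeta\bar u/s_i$. That side has slope at least $s_i$, so each threshold moves by at most $\zeta\bar u/s_i^2$.

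Choose $\zeta\in(0,1)$ of polynomial length so that every $M_t$ moves by at most $\varepsilon_0/2$. By Lemmas 1 and 2, it suffices to find a vector with residual at most $\varepsilon_0/2$ in the perturbed market. From now on $a$ denotes the perturbed matrix. Its row sums are at most $1-\zeta$, so by the Neumann series the system
$$\nu_i=1+\sum_ja_{ji}\nu_j \tag{4}$$
has a unique solution, and $\nu_i\ge1$. This solution has polynomial length.

*Step 2: an admissible system.* Let $\eta=\min_{\omega,i}s_i(u-l)$. Consider a type $t$ of firm $i$ and a state $\omega$ in which it occurs. Write $Q_j$ for the order of firm $j$'s type in $\omega$, and put
$$\theta=\frac{\eta}{u-l}\le s_i,\qquad \Sigma=s_i+\sum_ja_{ji}s_j\le1 .$$
Introduce a variable $z_{t\omega}$, and define $\tau_{t\omega}$ by $z_{t\omega}=Q_t-\theta\tau_{t\omega}$. Let
$$\Phi_t=\sum_\omega p(\omega\mid t)\min\bigl\{Q_t+\eta,\ \max\{Q_t,\ z_{t\omega}+\theta u\}\bigr\}-\eta c_t,$$
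$$\Phi_{t\omega}=\frac1\Sigma\Bigl[(s_i-\theta)Q_t+\sum_ja_{ji}\max\{s_jz_{t\omega},\ s_jQ_t-\theta Q_j\}\Bigr].$$
Substituting for $z_{t\omega}$ gives
$$\Phi_t-Q_t=\eta\Bigl[\sum_\omega p(\omega\mid t)\overline G_\omega(\tau_{t\omega})-c_t\Bigr], \tag{5}$$
$$\Phi_{t\omega}-z_{t\omega}=\frac\theta\Sigma\Bigl[s_i\tau_{t\omega}+\sum_ja_{ji}(s_j\tau_{t\omega}-Q_j)^+-Q_t\Bigr]. \tag{6}$$
So the fixed points of $\Phi$ are the equilibria, with $\tau_{t\omega}=T_{t\omega}$.

Divide all variables and coordinates of $\Phi$ that belong to firm $i$ by $\nu_i$, and mark the results with hats. The formula $\hat\Phi_t$ is admissible once its last constant is moved to the leaves.

In $\hat\Phi_{t\omega}$, put $b_j=s_j+\theta\nu_j/\nu_i$. The $j$-th maximum equals $b_j$ times a maximum of two convex combinations of $\hat z_{t\omega}$, $\hat Q_t$, $-\hat Q_j$ and $0$. The outer weights are nonnegative. By (4), their sum is
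$$\frac{s_i-\theta+\sum_ja_{ji}b_j}{\Sigma}=1-\frac{\theta}{\Sigma\nu_i}\le1 .$$
Putting the remaining weight on the constant 0 shows that $\hat\Phi_{t\omega}$ is admissible.

*Step 3: discounting.* Use Lemma 3 to solve $y=\lambda\hat\Phi(y)$. Let $y^*$ be the fixed point of $\hat\Phi$ given by some equilibrium. There $0\le\theta T_{t\omega}\le Q_t\le\bar u$, so $\|y^*\|_\infty\le\bar u$. Nonexpansiveness gives
$$\|y-y^*\|_\infty\le\lambda\|y-y^*\|_\infty+(1-\lambda)\|y^*\|_\infty .$$
Hence $\|y\|_\infty\le2\bar u$, and
$$E:=\|\hat\Phi(y)-y\|_\infty\le2\bar u(1-\lambda)/\lambda .$$

Undo the scaling. By (6) and (1), $|\tau_{t\omega}-T_{t\omega}|\le\nu_iE/(\theta s_i)$. Since $\overline G_\omega$ has Lipschitz constant $1/(u-l)$, equation (5) gives
$$|M_t-c_t|\le\frac{\nu_iE}{\eta}\Bigl(1+\max_\omega\frac1{s_i}\Bigr).$$
A choice of $\lambda$ of polynomial length makes this at most $\varepsilon_0/2$ for all $t$. □

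### A.4. Proof of Theorem 2

*Step 1: softening the game.* Let $K=6N+1$. Replace each Max or Min vertex $v$, with successors $w$ and $w'$, by a path
$$w=v^{-K},\dots,v^0=v,\dots,v^K=w' .$$
Each interior vertex has the same owner as $v$, and its two neighbours on the path are its successors. Every vertex of the new graph still has a path to a sink.

Put $(\alpha_v,\beta_v)=(2,1)$, $(1,2)$ or $(1,1)$ at Max, Min or chance vertices respectively. By Brouwer's theorem, some vector $x$ with entries in $[0,1]$ agrees with val at the sinks and elsewhere satisfies
$$x_v=\frac{\alpha_v\max_wx_w+\beta_v\min_wx_w}{\alpha_v+\beta_v}.$$
Here $w$ ranges over the set of successors of $v$, which has one or two elements. Consequently
$$\sum_w\bigl[\alpha_v(x_w-x_v)^+-\beta_v(x_v-x_w)^+\bigr]=0. \tag{7}$$

Along a Max path, consecutive increments of $x$ have the same sign and halve in the direction of ascent. So $x_v$ is within $2^{-K}$ of $\max\{x_w,x_{w'}\}$. Min paths are symmetric. On the original vertices, $x$ therefore satisfies the value equations up to $2^{-K}$.

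In the original game, let Max choose greedily for $x$ and Min greedily for val. Let $W$ be the resulting transition matrix. Off the sinks,
$$x-\mathrm{val}\le W(x-\mathrm{val})+2^{-K}.$$
From any vertex, a sink is reached within $N$ steps with probability at least $2^{-N}$. The expected duration is thus at most $N2^N$, and $x-\mathrm{val}\le N2^{N-K}<2^{-4N-1}$. Exchanging the roles of $x$ and val gives the opposite bound.

*Step 2: the market.* Each vertex $v$ of the new graph gets four types $v_0,v_1,v_2,v_3$. All $m$ types are equally likely.

Choose a rational $\xi$ with $1<\xi<1/\rho<\xi^3$. Apply Lemma 4 with a short interval around $\xi^r$ for the types $v_r$ of level $r$. For short enough intervals, nominal orders on equal or adjacent levels have ratios in $(\rho,1/\rho)$, while $L_{v_3}>L_{w_0}/\rho$ for all $v,w$.

Demand is supported on *windows* of half-width 2, centred at the forms below. The density is the stated height divided by a normalizing constant $Z$.

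| Window | Centre | Height |
|---|---|---|
| link, $r=0,1,2$ | $L_{v_r}+L_{v_{r+1}}$ | 1 |
| arc $v\to w$ | $L_{v_3}+L_{w_0}$ | $\alpha_v$ on the left half, $\beta_v$ on the right |
| sink $v$ | $(1+\rho)L_{v_3}$ | 1 |

By (3) and the ratios above, these forms arise exactly as follows.

- A link form is the threshold of either of its two types, when that type is weak and faces the other.
- An arc form is the threshold of $v_3$ facing $w_0$, whichever firm is weak. It is never a threshold of $w_0$.
- A sink form is a threshold of $v_3$ only. It occurs with some probability $\pi_v>0$, for instance when $v_3$ faces a weak rival of its own type.

For a sink $v$, set $c_{v_3}=M_{v_3}(L)-\pi_v(1+\rho)\,\mathrm{val}(v)/Z$. For every other type, set $c_t=M_t(L)$. These costs are computed without knowing $x$.

*Step 3: an equilibrium.* Let both firms order
$$Q_{v_r}=L_{v_r}+(-1)^{r+1}x_v .$$
Compare $M(Q)$ with $M(L)$. Thresholds whose forms have no window stay where the density is zero. Link thresholds do not move. Arc thresholds move by $x_v-x_w$, so together they change $M_{v_3}$ by $1/(mZ)$ times the left side of (7), which is zero. Sink thresholds move by $(1+\rho)\,\mathrm{val}(v)<2$, which matches the adjustment to the cost. Hence $M(Q)=c$.

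Against the rival's strategy, all types have the same nonincreasing marginal revenue function. It is strictly decreasing near each $Q_t$, since every type has a threshold inside a window. The $Q_t$ are distinct, so the costs are distinct and lie in $(0,1)$. Thus we have a $\rho$-market, and $Q$ is an equilibrium.

*Step 4: uniqueness.* Suppose $Q'$ is another equilibrium, possibly asymmetric. Let $\mu=\|Q'-Q\|_\infty>0$, and call a firm's type *extreme* if its order changes by $\pm\mu$.

Each threshold of an extreme type $t$ is $\min\{Q_t+Q_{t'},(1+\sigma)Q_t\}$, where $t'$ is the rival's type. At $Q$, the two arguments differ. In passing to $Q'$, the first moves weakly and the second strictly in the direction of $t$'s own change. So all thresholds of $t$ move weakly in that direction. Since $M_t$ is unchanged, those inside windows do not move at all.

A threshold can stay fixed only if it is attained at $Q$ by the first argument and that argument stays fixed. It follows that $v_3$ cannot be extreme when $v$ is a sink. It also follows that an extreme type makes the rival's type in each of its link and arc thresholds extreme.

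Extremeness therefore passes along $v_0\to v_1\to v_2\to v_3\to w_0$ for every successor $w$ of $v$. It eventually reaches the level-3 type of a sink, a contradiction. □

### A.5. Proof of Theorem 3

Membership is Lemma 1. For hardness we reduce from PURE-CIRCUIT, which is PPAD-complete (Deligkas et al. 2022, Theorem 2.1). An instance consists of nodes and gates, and each node is the output of exactly one gate. A solution labels the nodes with $0$, $1$ or $\perp$, subject to two kinds of constraint.

- A NOR gate has two distinct inputs and one output. The output is 1 if both inputs are 0, and is 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

*Step 1: types.* Put $k=1+(n-2)/\rho$, so that $k>n-1\ge2$. Fix an even $d$ with $(n-1)^d\ge8k$.

For a node $v$, let $I(v)$ be the set of inputs of the gate that outputs $v$. A NOR output gets cutoff $b_v=-1/2$ and depth $d_v=d$. The two outputs of a PURIFY gate get cutoffs $-1/4$ and $1/4$, and depth $d_v=d+1$.

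Node $v$ has *ordinary* types $v_0,\dots,v_{d_v}$, and we write $\bar v=v_{d_v}$. Each of the $m$ ordinary types has probability $\gamma=\gamma_0/m^2$, where $\gamma_0>0$ is a small rational constant. One *large* type has the remaining probability. The constant $\gamma_0$, and all constants implied by $O(\cdot)$, depend only on $n$ and $\rho$. The implied constants do not depend on $\gamma_0$.

Apply Lemma 4 to the ordinary types, with every $J_t=(1,1/\rho)$. Give the large type the nominal order $U=(\max_tL_t+2)/\rho$. A rival who orders at least $U$ contributes $\sigma_jq$ to (3) whenever $q\le\max_tL_t+2$. So the statements about zones in Section 5.2 remain valid against such rivals.

*Step 2: demand and costs.* Before normalization, the density has four parts.

(a) For each ordinary $t$, there is mass 1 spread uniformly on each of $\kappa[L_t-1-\gamma,\,L_t-1]$ and $\kappa[L_t+1,\,L_t+1+\gamma]$.

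(b) For each $w\in I(v)$, there is height 1 on the zone of $kL_{v_0}+L_{\bar w}$.

(c) For $1\le r\le d_v$, there is height $\gamma^{nr}$ on the zone of $L_{v_r}+(n-1)L_{v_{r-1}}$.

(d) There is mass 1 spread uniformly on $[\kappa U,\kappa U+1]$, which lies beyond all zones.

The total mass $Z$ satisfies $1\le Z\le11\kappa m$. Define
$$\theta_{v_0}=\frac{|I(v)|(n-1)k\,\gamma(1-m\gamma)^{n-2}}{nZ},\qquad \theta_{v_r}=\frac{\gamma^{nr+n-1}}{nZ}\quad(r\ge1).$$
For small $\gamma_0$ we have $1-m\gamma\ge\gamma$, so $\theta_{v_r}\ge\gamma^{nr+n-1}/(nZ)$ also holds for $r=0$.

The large type has cost $1/(2Z)$. The other costs are
$$c_{v_0}=M_{v_0}(L)-\theta_{v_0}b_v/k,\qquad c_{v_r}=M_{v_r}(L)\quad(r\ge1).$$
The adjustment to $c_{v_0}$ is at most $\gamma$ in absolute value.

Let $Q$ be any profile with residual at most $\zeta=\gamma^{n(d+2)}/Z$. Write firm $i$'s order at an ordinary type $t$ as $L_t+x_t^i$. We show that $Q$ yields a solution of the circuit.

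*Step 3: orders stay near their nominal values.* An order of at most $U$ has thresholds at most $\kappa U$, and hence marginal revenue at least $1/Z$. So every large type orders more than $U$.

When all rivals are large, the marginal revenue of an order $q\le\max_tL_t+2$ is
$$M^o(q)=\tfrac1n\overline G(\kappa q)+\tfrac{n-1}n\overline G((n-1+\rho)q).$$
The actual marginal revenue differs from $M^o(q)$ by at most $(n-1)m\gamma$. The same holds against the nominal profile, so $|c_t-M^o(L_t)|\le(n-1)m\gamma+\gamma$.

By (a), $M^o$ falls by at least $1/(nZ)$ from $L_t-1-\gamma$ to $L_t$, and again from $L_t$ to $L_t+1+\gamma$. Take $\gamma_0<1/(22\kappa n^2)$, so that $2nm\gamma<1/(nZ)$. Since $\zeta\le\gamma$, marginal revenue exceeds $c_t+\zeta$ at $L_t-1-\gamma$ and is below $c_t-\zeta$ at $L_t+1+\gamma$. By monotonicity,
$$|x_t^i|<1+\gamma. \tag{8}$$

The same inequalities hold against the nominal profile, and the intervals $[L_t-1-\gamma,L_t+1+\gamma]$ are disjoint. The ordinary costs are therefore distinct and lie in $(1/Z,1)$, so the construction is a $\rho$-market.

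*Step 4: each type follows a target.* By (8), the thresholds of ordinary types stay in their zones. We identify the zones that carry demand by the sum of the coefficients of their forms. That sum is $\kappa$ in (a), $k+1$ in (b), and $n$ in (c).

If a firm is not weak, its form has coefficient sum $n-1+\rho<n$, so its zone carries no demand. If it is weak and has $h$ large rivals, its threshold is $1+h/\rho$ times its own order, plus the orders of its ordinary rivals. The coefficient sum is then $n+h(1/\rho-1)$. There are three cases.

- Zone (a) of $t$ is reached only by type $t$, when it is weak and all rivals are large.
- Zone (b) is reached only by $v_0$, when it is weak, one rival has type $\bar w$ and the others are large. For a given rival $j$ and input $w$, this has probability $\gamma(1-m\gamma)^{n-2}/n$. The threshold is displaced by $kx_{v_0}^i+x_{\bar w}^j$.
- Zone (c) is reached by $v_r$ exactly when it is weak and all rivals have type $v_{r-1}$. This has probability $\gamma^{n-1}/n$, and the displacement is $x_{v_r}^i+\sum_{j\ne i}x_{v_{r-1}}^j$. The only other type that can reach this zone is $v_{r-1}$.

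Summing these contributions, type $t=v_r$ of firm $i$ satisfies
$$M_t-c_t=\theta_t(y_t^i-x_t^i)-\psi(x_t^i)+e .$$
Here $\psi$ comes from (a). It vanishes on $[-1,1]$ and has the sign of its argument elsewhere. The term $e$ comes from zone (c) of $v_{r+1}$, if that type exists, so $|e|\le2\kappa\gamma^{n(r+1)}/Z$. The targets are
$$y_{v_0}^i=\frac1k\Bigl(b_v-\frac{1}{|I(v)|(n-1)}\sum_{w\in I(v)}\sum_{j\ne i}x_{\bar w}^j\Bigr),\qquad y_{v_r}^i=-\sum_{j\ne i}x_{v_{r-1}}^j\quad(r\ge1).$$

Put $\delta=(2\kappa+1)n\gamma$. The lower bound on $\theta_t$ gives $|e|+\zeta\le\delta\theta_t$. Writing $[\,\cdot\,]$ for projection onto $[-1,1]$, we obtain
$$\bigl|x_t^i-[y_t^i]\bigr|\le\delta. \tag{9}$$
Indeed, if $|x_t^i|\le1$ then $|x_t^i-y_t^i|\le\delta$. If $x_t^i>1$ then $y_t^i\ge x_t^i-\delta$, and (8) gives (9). The case $x_t^i<-1$ is symmetric.

*Step 5: the firms nearly agree.* Let $\Delta_t=\max_{i,j}|x_t^i-x_t^j|$ and $\Delta=\max_t\Delta_t$. For $r\ge1$,
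$$y_{v_r}^i-y_{v_r}^j=x_{v_{r-1}}^i-x_{v_{r-1}}^j ,$$
so (9) gives $\Delta_{v_r}\le\Delta_{v_{r-1}}+2\delta$. Likewise,
$$\Delta_{v_0}\le\frac{\Delta}{k(n-1)}+2\delta\le\frac\Delta4+2\delta .$$
Hence $\Delta\le\Delta/4+2\delta(d+2)$, and $\Delta=O(\gamma)$.

*Step 6: reading the solution.* Let $X_v=x_{\bar v}^1$, and let $Y_v$ be the average of $X_w$ over $w\in I(v)$. By (9) and Step 5,
$$x_{v_0}^1=\bigl[(b_v-Y_v)/k\bigr]+O(\gamma),\qquad x_{v_r}^1=\bigl[-(n-1)x_{v_{r-1}}^1\bigr]+O(\gamma).$$
The depth is bounded, and $[-A[z]]=[-Az]$ for $A\ge1$. Therefore
$$X_v=\bigl[(-1)^{d_v}A_v(b_v-Y_v)\bigr]+O(\gamma),\qquad A_v=(n-1)^{d_v}/k\ge8 .$$
Choose $\gamma_0$ so that both $\gamma$ and this error are below $1/4$. Label $v$ with 1 if $X_v\ge3/4$, with 0 if $X_v\le-3/4$, and with $\perp$ otherwise.

At a NOR gate, $d_v$ is even. If both inputs are labelled 0, then $Y_v\le-3/4$ and the output is labelled 1. If one input is labelled 1, then $Y_v\ge-1/4$ by (8), and the output is labelled 0.

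At a PURIFY gate with input $w$, the depths are odd. If $X_w\ge0$, the output with cutoff $-1/4$ is labelled 1. If $X_w\le0$, the output with cutoff $1/4$ is labelled 0. If $|X_w|\ge3/4$, both outputs receive the label of $w$. The labels thus solve the circuit.

*Step 7: accuracy.* Marginal revenue is Lipschitz in a firm's own order, with constant $\Lambda$ equal to $\kappa$ times the largest density. If $|M_t-c_t|=\mu$, moving the order by $\mu/\Lambda$ in the profitable direction gains at least $\mu^2/(2\Lambda)$. A downward move of that size is feasible, because marginal revenue at zero is $1>c_t$. So every $\varepsilon$-equilibrium with $\varepsilon\le\zeta^2/(2\Lambda)$ has residual at most $\zeta$.

The numbers $\Lambda$, $1/\zeta$ and $U$, and the number of states, are polynomially bounded in $m$. Dividing all quantities by $\kappa U+1$ puts demand in $[0,1]$ and divides payoffs by the same factor. An inverse-polynomial $\varepsilon$ therefore suffices. □
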